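# The price of a deterministic Hellinger loss in transition intensity estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart showed that ρ-estimators of the transition intensity of a Markov process satisfy the same risk bounds as in density estimation, provided the Hellinger loss is weighted by the observed proportion of individuals at risk. We show that no estimator satisfies these bounds once that proportion is replaced by its expectation, and we determine what is lost. Consider $n$ copies of the process and the step functions with $\ell\ge2$ pieces and integral at most $\Lambda$, where $\Lambda\ge\ell\log^4n$. The minimax risk is of order $1\wedge\sqrt{\ell\Lambda}/n$. Robustness has a further cost. If each individual is at risk during at most $v$ periods, the best remainder in an oracle inequality with leading constant $\kappa$, larger than a universal number, is of order
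$$1\wedge\frac{\sqrt{\ell\Lambda}+\min\{\sqrt{v\ell\Lambda},\,\Lambda/\kappa\}}{n}.$$
The lower and upper bounds match up to universal constants. The upper bounds are reached by trimming a ρ-estimator, with a tuning that depends on these parameters.

## 1. Introduction

### 1.1. Statistical setting

We work in the third framework of [Sar17]. We observe $n\ge6$ independent copies of a possibly inhomogeneous càdlàg Markov process $(X_t)_{t\ge0}$ with finitely many states. State $0$ is absorbing, and the probability of two jumps in an interval of length $\varepsilon$ is $o(\varepsilon)$. We call each copy an *individual*, say that it is *at risk* while in state $1$, and call a jump from $1$ to $0$ a *death*. Let $T\in(0,+\infty]$ be the time of death, and set
$$Y(t)=1_{X_{t-}=1},\qquad p(t)=\mathbb E[Y(t)].$$
The target is the transition intensity $s$, which is characterized by the fact that
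$$1_{T\le t}-\int_0^ts(u)Y(u)\,du\quad\text{is a martingale}\tag{1}$$
in the natural filtration $(\mathcal F_t)$; see Claim 3 of [Sar17]. In particular, $Q(B)=\mathbb P(T\in B)$ equals $\int_Bsp$ for Borel sets $B\subset(0,+\infty)$. Integrals without a specified measure are Lebesgue integrals. Only the values of $s$ on $\{p>0\}$ matter.

Two losses are natural:
$$h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\Big(\frac1n\sum_{i=1}^nY_i\Big),\qquad h_E^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\,p.$$
The random loss $h^2$ evaluates an estimator on the individuals used to build it. The deterministic loss $h_E^2$ is its expected error on a new individual.

### 1.2. On the risk of ρ-estimators

A *model* is a set $S$ of non-negative locally integrable functions on $\mathbb R_+$. The results of [Sar17] rest on the following condition.

**Assumption 1.** *There is a subset $\bar S\subset S$ such that, for $f\in\bar S$, $g\in S$ and $t>0$, the set $\{g>tf\}$ is a union of at most $d_S(f)\ge1$ intervals.*

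Theorem 4 of [Sar17] states that if $S$ consists of integrable functions and satisfies this assumption, any measurable ρ-estimator $\hat s$ on $S$ satisfies
$$\mathbb E[h^2(s,\hat s)]\le C\inf_{f\in\bar S}\Big\{h_E^2(s,f)+\frac{d_S(f)\log^2n}{n}\Big\},\tag{2}$$
where $C$ is universal. For a hazard rate under right censoring, local integrability suffices.

Our main example is the model $\mathcal P_\ell$ of functions $\sum_{j=1}^\ell a_j1_{K_j}$, where $a_j\ge0$ and the $K_j$ are bounded intervals. It satisfies Assumption 1 with $\bar S=S$ and $d_S=4\ell+2$, and it carries a measurable ρ-estimator [Sar17, Section 3.2].

Inequality (2) involves neither a lower bound on $p$ nor an upper bound on $\int s$. It does, however, use one loss on its left-hand side and the other on its right-hand side. We study whether some estimator satisfies it with $h_E$ on both sides.

### 1.3. From the random loss to the deterministic one

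The answer is negative. For $h_E$, no estimator is uniformly consistent on $\mathcal P_2$, even if $s$ takes only the values $0$ and $1$ and nobody visits state $1$ twice.

Bounding the integral of the functions in the model by $\Lambda$ restores consistency. The following table gives the optimal remainders for $\ell\ge2$ pieces and $\Lambda\ge\ell\log^4n$. The leading constant of the oracle inequality is fixed and large enough, and all entries are to be capped at $1$.

| | $s$ in the model | oracle inequality for all $s$ |
|---|---|---|
| loss $h^2$, by (2) | at most $\ell\log^2n/n$ | at most $\ell\log^2n/n$ |
| loss $h_E^2$, one visit to state 1 | $\sqrt{\ell\Lambda}/n$ | $\sqrt{\ell\Lambda}/n$ |
| loss $h_E^2$, at most $v$ visits | $\sqrt{\ell\Lambda}/n$ | $\min\{\sqrt{v\ell\Lambda},\Lambda\}/n$ |
| loss $h_E^2$, no restriction | $\sqrt{\ell\Lambda}/n$ | $\Lambda/n$ |

Thus two properties that ρ-estimators usually enjoy together, near minimaxity and robustness, become incompatible when individuals may return to state $1$ many times.

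### 1.4. On earlier work

The closest results are (2) and the bounds of Baraud and Birgé [BB09] for histograms. Both concern the random loss. The bounds of [BB09] depend on the integral of $s$, and [Sar17] removes this dependence. Our lower bounds show that it must come back for $h_E$.

Deterministic quadratic losses are treated by Comte, Gaïffas and Guilloux [CGG11] on a compact set where the at-risk probability is bounded below; see also [RB06]. The constants of [CGG11] depend on that lower bound. For discrete-time chains, random Hellinger losses are converted into deterministic ones under mixing conditions in [Sar14, BRH25]. We know of no earlier lower bound separating $h$ from $h_E$ in the present framework.

Several ingredients of our proofs are classical. Small risk sets are a known difficulty for truncated data [Woo85], and Lai and Ying [LY91] deal with them by discarding them. Adding an individual and using exchangeability is standard in the study of the missing mass and of prediction with a random design [Goo53, FW02]. Our lower bounds use Assouad's coordinatewise reduction [Ass83].

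### 1.5. Organization of the paper

Section 2 states the minimax results. Section 3 describes the estimator and gives its risk bound for any model satisfying Assumption 1. Section 4 contains the proofs.

## 2. Minimax risks and optimal oracle inequalities

### 2.1. Notations

Let $V(t)$ be the number of connected components of $\{u>t:Y(u)=1\}$. For $v\in\{1,2,\dots,\infty\}$, let $\mathscr M_v$ be the set of laws of the processes of Section 1.1 such that
$$\mathbb E[V(t)\mid\mathcal F_t]\le v\quad\text{a.s., for all }t\ge0.$$
This class contains all the processes that visit state $1$ at most $v$ times, and our lower bounds use only such processes. The class $\mathscr M_\infty$ carries no restriction.

For a model $S$ and $\kappa\ge1$, define
$$\mathcal R_n^0(S,v)=\inf_{\tilde s}\sup_{\mathbb P\in\mathscr M_v,\ s\in S}\mathbb E[h_E^2(s,\tilde s)],$$
$$\mathcal R_n(S,v,\kappa)=\inf_{\tilde s}\sup_{\mathbb P\in\mathscr M_v}\big\{\mathbb E[h_E^2(s,\tilde s)]-\kappa\,h_E^2(s,S)\big\}.$$
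The infima are over all non-negative estimators based on the $n$ complete paths, whether or not they take their values in $S$. The zero estimator shows that $\mathcal R_n^0\le\mathcal R_n\le1/2$.

The letters $c,C$ denote positive universal constants whose values may vary, and $x\asymp y$ means $cy\le x\le Cy$.

### 2.2. Main theorem

Let $\mathcal P_\ell(\Lambda)=\{f\in\mathcal P_\ell:\int f\le\Lambda\}$.

**Theorem 1.** *There is a universal constant $\kappa_0\ge1$ such that, for all $\ell\ge2$, $\Lambda\ge\ell\log^4n$, $v\in\{1,\dots,\infty\}$ and $\kappa\ge\kappa_0$,*
$$\mathcal R_n^0(\mathcal P_\ell(\Lambda),v)\asymp1\wedge\frac{\sqrt{\ell\Lambda}}n,\tag{3}$$
$$\mathcal R_n(\mathcal P_\ell(\Lambda),v,\kappa)\asymp1\wedge\frac{\sqrt{\ell\Lambda}+\min\{\sqrt{v\ell\Lambda},\,\Lambda/\kappa\}}n.\tag{4}$$
*The lower bounds hold as soon as $\Lambda\ge\ell$ and $\kappa\ge1$. They require only five states and intensities with values in $\{0,1\}$.*

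**Remark 1.** The piecewise polynomial and piecewise monotone models of [Sar17] with at least two pieces contain $\mathcal P_2(\Lambda)$'s least favourable intensities, which are indicators of two disjoint intervals. Letting $\Lambda$ grow shows that the minimax $h_E^2$-risk on these models is at least $c$ for every $n$.

**Remark 2.** Take $\ell=2$, $\Lambda=n$ and $v=\infty$. The minimax risk is of order $n^{-1/2}$. Yet every oracle inequality with a fixed leading constant has a remainder bounded away from zero. More generally, when $v=\infty$ and the minimax risk is small, an oracle inequality with a minimax remainder needs a leading constant of order $\sqrt{\Lambda/\ell}$.

**Remark 3.** The losses and $\Lambda$ are invariant under a change of time unit. The lower bounds therefore also hold for intensities supported in $[0,1]$ and bounded by $\Lambda$.

### 2.3. Arbitrary models

The cost of robustness is already present in models with two elements.

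**Theorem 2.** *Let $\kappa\ge1$, and let $S$ be a model containing $0$ and a bounded function $f_0$ with $\int f_0\ge512\kappa$. Then*
$$\mathcal R_n(S,\infty,\kappa)\ge c\Big(1\wedge\frac{\int f_0}{\kappa n}\Big).$$

Inequality (6) below, with $\lambda$ of order $\kappa$, gives the corresponding upper bound.

### 2.4. An illustration

The next result exhibits these rates on a class that does not depend on $n$.

**Proposition 3.** *Fix $\alpha>0$ and $\kappa\ge\kappa_0$, and let $S=\{f\in\mathcal P_2:f\le1\}$. Restrict the suprema in Section 2.1 to laws such that $\mathbb E[T^\alpha1_{T<\infty}]\le1$. As $n\to\infty$, and up to constants depending on $\alpha$ and $\kappa$:*

- *$\mathcal R_n^0(S,1)$, $\mathcal R_n^0(S,\infty)$ and $\mathcal R_n(S,1,\kappa)$ are of order $n^{-2\alpha/(2\alpha+1)}$;*
- *$\mathcal R_n(S,\infty,\kappa)$ is of order $n^{-\alpha/(\alpha+1)}$.*

The risk of the ρ-estimator for the random loss is $O(\log^2n/n)$ on this model.

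## 3. A trimmed estimator

### 3.1. Heuristics

Suppose that $s=1_{[0,\Lambda]}$ and that about $J\ll\Lambda$ individuals enter state $1$, at scattered times. Each dies after a time of order $1$. Between them lie gaps of length about $\Lambda/J$ in which nobody is at risk.

An estimator that vanishes on the gaps has a loss of order $J/n$. An estimator that fills them is exposed to another error. The intensity could vanish on $\ell$ of the gaps, each entered with probability $1/n$. An individual entering such a gap stays at risk throughout it, and the resulting loss is of order $\ell\Lambda/(Jn)$. The two errors balance at $J=\sqrt{\ell\Lambda}$. If one rare individual can visit $v$ such gaps, the second error is multiplied by $v$, while the anomaly remains just as hard to detect.

This suggests extending an estimator into each gap only until a given amount $\lambda$ of its integral has been used.

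### 3.2. The procedure

Let $m=\lfloor n/2\rfloor$. Choose a real number $\lambda\ge1$ and an integer $k\ge\max\{\lambda,28\log n\}$.

From the first $m$ individuals, compute an estimator $\hat s$ with values in $S$. Cut $(0,+\infty)$ at their $k$-th, $2k$-th, … death times, obtaining left-open intervals that we call *blocks*. Each block contains $k$ of these deaths, except the last one, which is unbounded and contains fewer.

Label the next $m$ individuals $1,\dots,m$, and let $R(t)=\sum_{i=1}^mY_i(t)$. Call a death $T_i<\infty$ *isolated* if $R(T_i)=1$. Set
$$W=\bigcup_{T_i\text{ isolated}}\Big\{t>T_i:\int_{T_i}^t\hat s\le\lambda\Big\},\qquad U=\{R\ge1\}\cup W.$$
A block $G$ is *accepted* if $\int_G\hat sR\le128k$. The trimmed estimator is
$$\tilde s=\hat s\,1_U\sum_{G\text{ accepted}}1_G.$$

### 3.3. Risk bounds

**Theorem 4.** *Let $S$ satisfy Assumption 1, let $\hat s$ be any measurable estimator with values in $S$, and let $\mathbb P\in\mathscr M_v$. Put $\eta=1$ if $k\ge\lambda v$, and $\eta=\lambda$ otherwise. For all $f\in\bar S$ and $a\in[0,+\infty]$,*
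$$\mathbb E[h_E^2(s,\tilde s)]\le C\Big\{\mathbb E[h^2(s,\hat s)]+\eta\,h_E^2(s,f)+\frac{k\,d_S(f)}n+\frac1{\lambda n}\int_0^af+\int_a^\infty(1-p)^m\,dQ\Big\},\tag{5}$$
*where $h$ is computed from the first $m$ individuals.*

We combine (5) with (2), taking $a=\infty$ and the smallest admissible $k$ in each case.

**Corollary 5.** *Let $S$ consist of integrable functions and satisfy Assumption 1, and let $\hat s$ be a measurable ρ-estimator on $S$. With $k=\lceil\max\{\lambda,28\log n\}\rceil$, for all $\mathbb P\in\mathscr M_\infty$,*
$$\mathbb E[h_E^2(s,\tilde s)]\le C_1\inf_{f\in\bar S}\Big\{\lambda h_E^2(s,f)+\frac{d_S(f)(\log^2n+\lambda)}n+\frac{\int f}{\lambda n}\Big\}.\tag{6}$$
*With $v<\infty$ and $k=\lceil\max\{\lambda v,28\log n\}\rceil$, for all $\mathbb P\in\mathscr M_v$,*
$$\mathbb E[h_E^2(s,\tilde s)]\le C_1\inf_{f\in\bar S}\Big\{h_E^2(s,f)+\frac{d_S(f)(\log^2n+\lambda v)}n+\frac{\int f}{\lambda n}\Big\}.\tag{7}$$
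*The constant $C_1\ge1$ is universal.*

**Remark 4.** Under right censoring alone, $\int(1-p)^mdQ$ is the probability that a given individual among $m+1$ dies after all the others have left. It is therefore at most $1/(m+1)$. Taking $a=0$ and $\lambda=1$ in (5) then gives (2) with $h_E$ on both sides. We mention this simpler case only for comparison: it shows that the obstruction comes from individuals entering state $1$ after time $0$.

**Remark 5.** The values of $\lambda$ and $k$ used for Theorem 1 depend on $\ell,\Lambda,v,\kappa$. We do not study how to choose them from the data.

## 4. Proofs

### 4.1. A least favourable family

All the lower bounds follow from one construction.

**Lemma 1.** *Let $f_0\ge0$ be bounded, and let $J,\lambda,u$ be positive integers with $J\le n$ and $J\lambda\le\int f_0$. Set $L=\lceil J/(u\lambda)\rceil$, and let $\tau$ be the first time at which $\int_0^\tau f_0=J\lambda$. There is a finite family of five-state processes as in Section 1.1 with the following properties.*

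*(i) Each process visits state $1$ at most $u$ times, and never after time $\tau$. Moreover, $\mathbb P(T<\infty)\le J/(4n)$.*

*(ii) Each intensity has the form $s=f_01_{Z_0^c}$. The set $Z_0$ is contained in a union $Z$ of at most $L$ intervals. If $u=1$, then $Z_0$ is itself a union of at most $L$ intervals. If $u\ge J$, then $Z$ is empty or equal to $(0,\tau]$.*

*(iii) Write $\operatorname{Ave}$ for the average over the family. For every estimator $\tilde s$,*
$$\operatorname{Ave}\,\mathbb E[h_E^2(s,\tilde s)]\ge\frac J{1024\,n},\qquad\operatorname{Ave}\,h_E^2(s,f_01_{Z^c})\le\frac J{8\lambda n}.$$

*Proof.* **The intensities.** Divide $(0,\tau]$ into $2J$ consecutive intervals, called cells, on each of which $f_0$ has integral $\lambda/2$. Divide each cell $K$ into a first part $K^-$ and a second part $K^+$, on each of which $f_0$ has integral $\lambda/4$.

Arrange the cells into $J$ consecutive pairs, the pairs into groups of $u$ consecutive pairs, and the groups into sectors of $\lambda$ consecutive groups. The last group and the last sector may be incomplete. There are $L\le J$ sectors.

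The family is indexed by $(\omega,\theta)\in\{1,2\}^J\times\{1,\dots,\lambda\}^L$. In pair $j$, cell number $\omega_j$ is *active* and the other is *passive*. In sector $b$, group number $\theta_b$ is *marked*, if it exists. Let $Z$ be the union of the marked groups, and $Z_0$ the union of their passive cells. Set $s=f_01_{Z_0^c}$. This gives (ii).

**The processes.** To *visit* a cell $K$ means to enter state $1$ at a time with density $4f_01_{K^-}/\lambda$ and, unless death occurs first, to leave it at a time with density $4f_01_{K^+}/\lambda$. All entry and exit times are drawn independently. In state $1$, death occurs at rate $s$.

Let $q=1/(4n)$. Each individual draws one itinerary:

- for each pair $j$, with probability $q$, visit the active cell of pair $j$;
- for each sector $b$, with probability $q$, visit in turn all the passive cells of its marked group, or do nothing if it has no marked group;
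- with the remaining probability, which is at least $1/2$, do nothing.

The individual is in state $2$ before its first visit and in state $3$ between two visits. If it survives its last visit, it moves to an absorbing state $4$. Property (i) follows.

Let us check the Markov property. States $0$ and $4$ are absorbing, and on $\{X_t=2\}$ the past is deterministic. On $\{X_t=1\}$, the cell containing $t$ determines the itinerary. The past then says nothing about the exit time except that it exceeds $t$, and death occurs at a deterministic rate. On $\{X_t=3\}$, the time $t$ determines the itinerary and the next cell to be visited. The past only says that the next entry time exceeds $t$.

The entry and exit densities and the death rate are bounded. Hence two jumps occur in an interval of length $\varepsilon$ with probability $O(\varepsilon^2)$. Property (1) holds by construction.

**The approximation term.** Draw $(\omega,\theta)$ uniformly. Each pair lies in $Z$ with probability $1/\lambda$ and has $Q$-measure at most $q$. Since $h_E^2(s,f_01_{Z^c})=Q(Z)/2$, the average of this quantity is at most $Jq/(2\lambda)=J/(8\lambda n)$.

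**The risk.** Fix a cell $K$, belonging to pair $j$ and sector $b$. Let $\Omega_j$ be the event that no individual draws the itinerary of pair $j$ or that of sector $b$. It is independent of $(\omega,\theta)$, and $\mathbb P(\Omega_j)\ge1-2nq=1/2$.

The paths produced by the other itineraries do not depend on $(\omega_j,\theta_b)$. Given $\Omega_j$, the couple $(\omega_j,\theta_b)$ is therefore uniform and independent of the data. On the other hand, it determines $s$ and $p$ on $K$.

For $t\in K^-$, let $z(t)=\int_{K\cap(0,t]}f_0$. Let $K^*=\{t\in K^-:z(t)\ge\lambda/8\}$, so that $\int_{K^*}f_0=\lambda/8$, and take $t\in K^*$. With probability $1/2$ the cell is active, and then
$$s(t)=f_0(t),\qquad p(t)=\frac{4q}\lambda\big(1-e^{-z(t)}\big)\ge\frac q{4\lambda}.$$
With probability $1/(2\lambda)$ it is passive and its group is marked, and then
$$s(t)=0,\qquad p(t)=\frac{4q}\lambda z(t)\ge\frac q2.$$
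Write $y=\sqrt{\tilde s(t)}$. Conditionally on $\Omega_j$ and on the data, the mean of $(\sqrt{s(t)}-y)^2p(t)$ is thus at least
$$\frac q{8\lambda}\Big[\big(\sqrt{f_0(t)}-y\big)^2+y^2\Big]\ge\frac{qf_0(t)}{16\lambda}.$$
The cell $K$ contributes at least $\frac12\cdot\frac12\cdot\frac q{16\lambda}\cdot\frac\lambda8=\frac q{512}$ to the average risk. Summing over the $2J$ cells gives $J/(1024n)$. □

We shall use the following consequence: if $\lambda\ge256\kappa$, then
$$\operatorname{Ave}\big\{\mathbb E[h_E^2(s,\tilde s)]-\kappa\,h_E^2(s,f_01_{Z^c})\big\}\ge\frac J{2048\,n}.\tag{8}$$

### 4.2. Proof of Theorem 2

Take $\lambda=\lceil256\kappa\rceil\le512\kappa$ and $u=J=n\wedge\lfloor\lambda^{-1}\int f_0\rfloor\ge1$. On $(0,\tau]$, the function $f_01_{Z^c}$ equals either $0$ or $f_0$, and $p$ vanishes after $\tau$. Hence $h_E(s,S)\le h_E(s,f_01_{Z^c})$, and (8) gives the result. □

### 4.3. Three lemmas for the upper bound

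For independent copies of the process, (1) remains true in their joint filtration. Therefore, for every non-negative predictable process $H$,
$$\mathbb E[H(T_i)1_{T_i<\infty}]=\mathbb E\int HsY_i.\tag{9}$$
In particular, $\mathbb E[\int_t^\infty sY\mid\mathcal F_t]\le1$. Ordering the integration variables and conditioning successively gives
$$\mathbb E\Big[\Big(\int_BsY\Big)^j\Big]\le j!\,Q(B)\quad\text{for all }j\ge1,\tag{10}$$
which is Proposition 11 of [Sar17].

For the first half of the sample, let $N(B)=m^{-1}\sum_i1_{T_i\in B}$ and $M(B)=m^{-1}\sum_i\int_BY_i$. The next lemma is a simple case of the deviation bounds of [Sar17].

**Lemma 2.** *Let $\varepsilon=14\log n/m$. On an event $\Omega_0$ of probability at least $1-1/n$, every interval $I$ satisfies*
$$Q(I)\le2N(I)+\varepsilon,\qquad N(I)\le2Q(I)+\varepsilon,\qquad Q(I)\le2\int_Is\,dM+\varepsilon.$$

*Proof.* Fix $I$, and let $\xi$ be either $1_{T\in I}$ or $\int_IsY$. Then $\mathbb E\xi=Q(I)$ and $\mathbb E\xi^2\le2Q(I)$, so $\mathbb Ee^{-\xi/2}\le1-Q(I)/4$. Also, $\mathbb E\exp(1_{T\in I})\le e^{2Q(I)}$. By Chernoff's inequality, each of the three bounds holds for this $I$, with $4y/m$ in place of $\varepsilon$, with probability at least $1-e^{-y}$. For the second bound, $y/m$ suffices.

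Partition $(0,+\infty)$ into $m$ intervals of $Q$-measure at most $1/m$. Apply these bounds with $y=3\log n$ to the at most $m^2$ unions of consecutive intervals. The total probability of failure is at most $3m^2n^{-3}\le1/n$. Any interval lies between two such unions, the smaller possibly empty, whose $Q$-measures differ by at most $2/m$. The lemma follows. □

The next two lemmas concern the second half of the sample. We treat $g=\hat s$ as a deterministic function and set $x=128k$. We add an independent individual labelled $0$, write $R^+=R+Y_0$, and use the joint filtration of the $m+1$ individuals.

**Lemma 3.** *If $I$ is an interval with $\int_Ig\le\lambda$, then $\mathbb E[Q(I\setminus U)]\le1/(m+1)$.*

*Proof.* The expectation equals $\mathbb P(T_0\in I\setminus U)$. On this event, $R^+(T_0)=1$. Moreover, no $i\ge1$ satisfies $T_i\in I$, $T_i\le T_0$ and $R^+(T_i)=1$. Indeed, $T_i=T_0$ would give $R(T_0)\ge1$, and $T_i<T_0$ would give $T_0\in W$.

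Thus, among the individuals $i\in\{0,\dots,m\}$ with $T_i\in I$ and $R^+(T_i)=1$, individual $0$ dies strictly first. By exchangeability, this has probability at most $1/(m+1)$. □

The following lemma is the main step. It bounds the expected exposure of a new individual to the trimmed estimator.

**Lemma 4.** *Let $f\ge0$ be such that $\{g>\lambda f\}$ is a union of at most $d$ intervals. Set $\delta=(\sqrt s-\sqrt f)^2$ and $\beta=\int\delta p$. Let $\mathcal G$ be a deterministic family of $\nu$ disjoint intervals, and let $\mathcal A_G$ be the event $\{\int_GgR\le x\}$. Then*
$$\sum_{G\in\mathcal G}\mathbb E\Big[1_{\mathcal A_G}\int_{G\cap U}gp\Big]\le C\,\frac{k(\nu+d)}m+10\lambda\beta.$$
*If $\mathbb P\in\mathscr M_v$ and $k\ge\lambda v$, the term $10\lambda\beta$ may be omitted.*

*Proof.* Fix $G$. By independence, we may replace $p$ by $Y_0$ inside the expectation.

*Step 1: the set $\{R\ge1\}$.* For $0\le i\le m$, put
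$$\Xi_i=1_{\{\int_Gg(R^+-Y_i)\le x\}}\int_GgY_i1_{R^+\ge2}.$$
The contribution of $\{R\ge1\}$ is $\mathbb E\,\Xi_0$. We have $R^+1_{R^+\ge2}\le2(R^+-Y_i)$ for every $i$. Hence, as soon as one of the $\Xi_i$ is non-zero,
$$\sum_i\Xi_i\le\int_GgR^+1_{R^+\ge2}\le2x.$$
Exchangeability gives $\mathbb E\,\Xi_0\le2x/(m+1)$.

*Step 2: a symmetric stopping time.* Define
$$\sigma=\inf\Big\{t:\int_{G\cap(0,t]}gR^+\ge2x\Big\},\qquad\xi_i=\int_{G\cap(0,\sigma]}gY_i,\qquad D_i=\{\sigma<\infty,\ \xi_i\ge x\}.$$
We have $D_i\in\mathcal F_\sigma$, $\sum_i\xi_i\le2x$ and $\sum_i1_{D_i}\le2$. Since $\sigma$ is symmetric in the $m+1$ individuals,
$$\mathbb E\,\xi_0\le\frac{2x}{m+1},\qquad\mathbb P(D_0)\le\frac2{m+1}.$$
On $\mathcal A_G\cap\{\sigma<\infty\}$, we have $\sum_{i\ge0}\xi_i=2x$ and $\sum_{i\ge1}\xi_i\le x$, so $D_0$ occurs. The contribution of $W$ is therefore at most $2x/(m+1)+\Gamma_G$, where
$$\Gamma_G=\mathbb E\Big[1_{\mathcal A_G\cap D_0}\int_{G\cap W\cap(\sigma,\infty)}gY_0\Big].$$

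We record three facts. First, (9) gives
$$\mathbb E\Big[1_{D_0}\int_\sigma^\infty sY_0\Big]\le\mathbb P(D_0).\tag{11}$$
Second, let $\Pi$ be the counting measure of the isolated deaths among individuals $1,\dots,m$. For predictable $H\ge0$, (9) gives
$$\mathbb E\int H\,d\Pi=\mathbb E\int Hs1_{R=1}.\tag{12}$$
Third, for every interval $I$,
$$\int_{I\cap W}g\le\lambda\big(1+\Pi(I)\big).\tag{13}$$
Indeed, each isolated death in $I$ contributes at most $\lambda$. Those located to the left of $I$ together cover only an initial part of $I$, on which $g$ has integral at most $\lambda$.

*Step 3: the case $k\ge\lambda v$.* The process $V$ of individual $0$ is non-increasing and right-continuous. Approximating $\sigma$ from above by discrete stopping times yields $\mathbb E[1_{D_0}V(\sigma)]\le v\,\mathbb P(D_0)$.

Apply (13) to each component of $\{t>\sigma:Y_0(t)=1\}$. Then use (12) with $H(t)=1_{D_0}1_{t>\sigma}Y_0(t)$, followed by (11):
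$$\Gamma_G\le\lambda\,\mathbb E\Big[1_{D_0}\Big(V(\sigma)+\int_{(\sigma,\infty)}Y_0\,d\Pi\Big)\Big]\le\lambda(v+1)\mathbb P(D_0)\le\frac{4k}{m+1}.$$
Summing over $G$ proves the last assertion of the lemma.

*Step 4: the general case.* Let $B=G\cap\{g>\lambda f\}$, let $d_G$ be its number of components, and let $\beta_G=\int_G\delta p$.

On $G\setminus B$, we have $g\le2\lambda s+2\lambda\delta$. By (11), this set contributes at most $2\lambda\mathbb P(D_0)+2\lambda\beta_G$ to $\Gamma_G$. By (13), the set $B$ contributes at most
$$\lambda d_G\,\mathbb P(D_0)+\lambda\,\mathbb E\big[1_{\mathcal A_G\cap D_0}\Pi\big(B\cap(\sigma,\infty)\big)\big].$$
Split $B$ into $B_1=B\cap\{s\le4f\}$ and $B_2=B\cap\{s>4f\}$.

On $B_1$, we have $\lambda s\le4g$. The process
$$H(t)=1_{D_0}1_{t>\sigma}1_{B_1}(t)\,1_{\{\int_{G\cap(0,t]}gR\le x\}}$$
is predictable, and its last factor equals $1$ on $\mathcal A_G$. By (12),
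$$\lambda\,\mathbb E\big[1_{\mathcal A_G\cap D_0}\Pi\big(B_1\cap(\sigma,\infty)\big)\big]\le4\,\mathbb E\int HgR\le4x\,\mathbb P(D_0).$$

On $B_2$, we have $s\le4\delta$. Moreover, $\Pi(B_2)$ is at most the symmetric variable $\zeta=\sum_{i=0}^m1_{T_i\in B_2}$. Exchangeability and $\sum_i1_{D_i}\le2$ give
$$\mathbb E[1_{D_0}\zeta]\le\frac{2\,\mathbb E\zeta}{m+1}=2Q(B_2)\le8\beta_G.$$

Altogether,
$$\Gamma_G\le\frac{4\lambda+2\lambda d_G+8x}{m+1}+10\lambda\beta_G.$$
We sum over $G$, using $\sum_Gd_G\le d+\nu$ and $\lambda\le k$. □

### 4.4. Proof of Theorem 4

Fix $f\in\bar S$ and $a$ such that the right-hand side of (5) is finite. Write $d=d_S(f)$, $g=\hat s$, $\delta=(\sqrt s-\sqrt f)^2$ and $\beta=2h_E^2(s,f)$. Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on the first half of the sample. We first work on the event $\Omega_0$ of Lemma 2.

**A bounded version of the loss.** Let $A=\{g>4f\}$. Let $r=g/f$, with $0/0=0$ and $y/0=\infty$ for $y>0$, so that $\{r>t\}=\{g>tf\}$ for all $t>0$. Set
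$$\varphi=\min\{1,(1-\sqrt r)^2\},\qquad\Delta=\int\varphi\,dQ.$$
Then $\varphi=1$ on $A$. Also, $\varphi f\le(\sqrt f-\sqrt g)^2$, with equality on $A^c$.

For $w\in(0,1)$, the set
$$B_w=\{r>(1+\sqrt w)^2\}\cup\{r\le(1-\sqrt w)^2\}$$
is a union of at most $2d+1$ disjoint intervals, and $\varphi=\int_0^11_{B_w}\,dw$. Lemma 2 and the inequality $s\le2f+2\delta$ give
$$\Delta\le2\int\varphi s\,dM+3d\varepsilon\le16h^2(s,g)+24h^2(s,f)+3d\varepsilon.\tag{14}$$
Using $f\le2s+2\delta$, we also have
$$Q(A)\le\Delta,\qquad\int_{A^c}(\sqrt s-\sqrt g)^2p\le2\beta+2\int\varphi fp\le6\beta+4\Delta.\tag{15}$$

**Blocks that meet $A$.** Since $k\ge28\log n$, Lemma 2 gives $Q(G)\le3k/m$ for every block, and $Q(G)\ge k/(4m)$ for every block except the last. Among the blocks that meet a given component of $A$, all but the two extreme ones are contained in it. The number $\nu$ of blocks meeting $A$ therefore satisfies
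$$\nu\le2d+4m\Delta/k.$$
On these blocks we use $(\sqrt s-\sqrt{\tilde s})^2\le s+\tilde s$ and Lemma 4. Their contribution to $2\mathbb E'[h_E^2(s,\tilde s)]$ is at most
$$C\Big(\Delta+\frac{kd}m+\eta\beta\Big).\tag{16}$$

**Blocks contained in $A^c$.** At each point, $\tilde s$ equals $g$ or $0$. These blocks thus contribute at most
$$\int_{A^c}(\sqrt s-\sqrt g)^2p+\sum_{G\subset A^c}Q(G)\,\mathbb P'(\mathcal A_G^c)+\mathbb E'[Q(A^c\setminus U)].$$
The first term is bounded in (15).

For the second term, note that $g\le8s+8\delta$ on $A^c$. If $G\subset A^c$ is not accepted, then $\int_GsR>8k$ or $\int_G\delta R>8k$. By (10), $\mathbb E\exp(\frac12\int_GsY)\le1+Q(G)$, so the first event has probability at most $e^{3k-4k}$. By Markov's inequality, the second has probability at most $m\int_G\delta p/(8k)$. Hence
$$\sum_{G\subset A^c}Q(G)\,\mathbb P'(\mathcal A_G^c)\le e^{-k}+\frac38\beta\le\frac1n+\beta.\tag{17}$$

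For the third term, $A^c\cap(0,a]$ is a union of at most $d+1$ intervals, on which $g\le4f$. It can be divided into at most $d+1+4\lambda^{-1}\int_0^af$ intervals to which Lemma 3 applies. For $t>a$, we use $\mathbb P'(t\notin U)\le(1-p(t))^m$. This gives
$$\mathbb E'[Q(A^c\setminus U)]\le\frac{d+1+4\lambda^{-1}\int_0^af}{m+1}+\int_a^\infty(1-p)^m\,dQ.\tag{18}$$

**Conclusion.** On $\Omega_0^c$, we apply Lemma 4 to all the blocks, of which there are at most $m/k+1$. We obtain
$$2\mathbb E'[h_E^2(s,\tilde s)]\le1+\mathbb E'\int\tilde sp\le C\Big(1+\frac{kd}m+\eta\beta\Big).$$
This event has probability at most $1/n$. On $\Omega_0$, we add the bounds (15)–(18) and use (14). Taking expectations, with $\mathbb E[h^2(s,f)]=h_E^2(s,f)$ and $m\ge n/3$, proves (5). □

### 4.5. Proof of Theorem 1

**Lower bounds.** Assume only that $\Lambda\ge\ell$ and $\kappa\ge1$. We apply Lemma 1 with $f_0=1_{[0,\Lambda]}$. Put $\ell'=\ell-1\ge\ell/2$. Removing at most $\ell'$ intervals from $[0,\Lambda]$ leaves a set whose indicator belongs to $\mathcal P_\ell(\Lambda)$.

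For (3), take
$$u=1,\qquad\lambda=\lfloor\sqrt{\Lambda/\ell'}\rfloor,\qquad J=n\wedge(\ell'\lambda).$$
Then $J\lambda\le\Lambda$ and $L\le\ell'$, so all the intensities belong to $\mathcal P_\ell(\Lambda)$. Since $\ell'\lambda\ge\frac12\sqrt{\ell'\Lambda}$, Lemma 1 gives the lower bound in (3).

As $\mathcal R_n\ge\mathcal R_n^0$, it remains to show for (4) that $\mathcal R_n\ge c(1\wedge\Theta/n)$, where
$$\Theta=\min\Big\{\sqrt{v\ell'\Lambda},\ \frac\Lambda{256\kappa}\Big\}.$$
If $\Theta<2$, this follows from the bound just proved. Otherwise, take
$$u=v\wedge n,\qquad\lambda=\lceil\Lambda/\Theta\rceil,\qquad J=n\wedge\lfloor\Lambda/\lambda\rfloor.$$
We have $256\kappa\le\lambda\le2\Lambda/\Theta$, and hence $J\ge1$ and $J\ge n\wedge(\Theta/4)$. If $u=n$, then $L=1$. If $u=v$, then $J/(u\lambda)\le\Lambda/(v\lambda^2)\le\Theta^2/(v\Lambda)\le\ell'$. In both cases $f_01_{Z^c}\in\mathcal P_\ell(\Lambda)$, and (8) gives the claim.

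**Upper bounds.** Both quantities are at most $1/2$. For the other bounds, we apply Corollary 5 to $S=\mathcal P_\ell$, restrict the infimum to $f\in\mathcal P_\ell(\Lambda)$, and take $\kappa_0\ge C_1$. The assumption on $\Lambda$ gives $\ell\log^2n\le\sqrt{\ell\Lambda}$.

Taking $\lambda=\sqrt{\Lambda/\ell}$ in (6) proves (3). Taking $\lambda=\min\{\kappa/C_1,\sqrt{\Lambda/\ell}\}$ in (6) gives
$$n\mathcal R_n\le C\big(\sqrt{\ell\Lambda}+\Lambda/\kappa\big).$$
This proves (4) unless $\sqrt{v\ell\Lambda}<\Lambda/\kappa$. In that case $\lambda=\sqrt{\Lambda/(v\ell)}$ is at least $1$, and (7) gives $n\mathcal R_n\le C\sqrt{v\ell\Lambda}$. □

### 4.6. Proof of Proposition 3

For the upper bounds, we trim a ρ-estimator on $\mathcal P_2$. We have $\int_0^af\le a$ for $f\in S$, and $Q((a,\infty))\le a^{-\alpha}$. With $k=\lceil\max\{\lambda,28\log n\}\rceil$, inequalities (2) and (5) give
$$\mathbb E[h_E^2(s,\tilde s)]\le C\Big\{\eta\,h_E^2(s,S)+\frac{\log^2n+\lambda}n+\frac a{\lambda n}+a^{-\alpha}\Big\},$$
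where $\eta=1$ if $v=1$ or $\lambda=1$. We may assume that the universal constant $\kappa_0$ is at least this $C$. The choice $\lambda=n^{1/(2\alpha+1)}$, $a=\lambda^2$ gives the first rate. The choice $\lambda=1$, $a=n^{1/(\alpha+1)}$ gives the second.

For the lower bounds, we apply Lemma 1 with $f_0=1_{[0,J\lambda]}$. By (i),
$$\mathbb E[T^\alpha1_{T<\infty}]\le(J\lambda)^\alpha J/(4n).$$
For the first rate, take $u=1$ and $J=\lambda=\lfloor n^{1/(2\alpha+1)}\rfloor$. The moment condition holds and $L=1$, so $s\in S$, and (iii) applies.

For the second rate, take $\lambda=\lceil256\kappa\rceil$ and $u=J=\lfloor(n/\lambda^\alpha)^{1/(\alpha+1)}\rfloor$, which is positive for large $n$. The moment condition holds again, and (8) applies. □
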